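# The Price of Low-Dimensional Convex Surrogates for Metric Losses via Representations of Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor whose labels lie in a $k$-point metric space is usually trained by minimizing a convex surrogate loss on $\mathbb R^m$. Reaching the Bayes risk in this way can require $m=k-1$. We determine how far the dimension drops when one only asks for $\alpha$ times the Bayes risk. For every non-integer $\alpha>1$, the worst-case answer is $\Theta_\alpha(k^{1/\lfloor\alpha\rfloor})$, with no logarithmic gap. In particular, the best factor available in dimension $k^\theta$ tends to $\lceil1/\theta\rceil$ whenever $0<\theta<1$ and $1/\theta$ is not an integer. The upper bound comes from a family of representations of finite metric spaces in the probability simplex, and it includes an explicit risk comparison inequality. The lower bound holds for every convex surrogate, even with randomized decoding.

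## I. Introduction

In structured prediction, errors are often graded by a metric on the labels, such as the edit distance, the Jaccard distance, or the path distance in a taxonomy. One rarely optimizes such a loss directly. Instead, a model with $m$ real outputs is fitted to a convex surrogate loss, and its output is decoded to a label. Ramaswamy and Agarwal [2] showed that this procedure may need $m=k-1$ outputs to be consistent on $k$ labels, which is impractical for large label sets.

This raises the question of how much consistency must be given up when $m\ll k$. Several works study that trade-off [3]–[8], through exact lower bounds or through guarantees for particular surrogates. We consider its multiplicative form, over all metric losses and all convex surrogates. To our knowledge, no lower bound was available for this form of the question.

*a) The learning problem.* Let $(\mathscr Y,d)$ be a finite metric space, and let $p$ be the conditional law of the label. The conditional risk of a report $r\in\mathscr Y$ and the conditional Bayes risk are
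$$c_p(r)=\sum_{y\in\mathscr Y}p(y)\,d(r,y),\qquad c_p^\star=\min_{r\in\mathscr Y}c_p(r).$$
A surrogate is *$\alpha$-calibrated* if, for every $p$, minimizing it and decoding gives risk at most $\alpha c_p^\star$. We seek the least dimension $\mathsf D(k,\alpha)$ in which every metric space with at most $k$ points has such a convex surrogate.

*b) Representing the label space.* Our starting point is an idea of Kratsios, Neuman and Pammer [1]. A finite metric space can be represented in any dimension, even on the line by listing its points. One can therefore push a measure forward through a representation, work with the image, and balance the dimension against the distortion of Wasserstein distances. They use this to obtain generalization bounds.

The risk $c_p(r)$ is the $1$-Wasserstein distance between $\delta_r$ and $p$, so the same idea applies to the label space. With bi-Lipschitz embeddings it yields dimension roughly $k^{4/\alpha}$ (Section IV-B). We reach the optimal dimension with a different representation. It sends labels to probability vectors in such a way that the image of every $p$ has a heavy atom at a nearly optimal report. Once the labels are listed on the line, a convex loss can locate the heavy atoms and compare their risks.

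**Informal Theorem (Dimension versus approximation factor).** *For every fixed non-integer $\alpha>1$,*
$$\mathsf D(k,\alpha)=\Theta\big(k^{1/\lfloor\alpha\rfloor}\big).$$

### A. Summary of contributions

Theorem 1 constructs a $(t+\varepsilon)$-calibrated convex surrogate of dimension $O(t^6k^{1/t}/\varepsilon)$ for every $k$-point metric space and every integer $t\ge2$. Theorem 2 shows that dimension $\Omega_{t,\varepsilon}(k^{1/t})$ is necessary even for the larger factor $t+1-\varepsilon$. Proposition 2 treats fixed even dimensions, where the Euclidean embeddings used in [1] are optimal up to logarithmic factors.

The exponent jumps at the integers $\alpha\ge2$. At these points we only prove that $\mathsf D(k,\alpha)$ lies between constant multiples of $k^{1/\alpha}$ and $k^{1/(\alpha-1)}$.

### B. Outline of paper

Section II fixes notation and states the representation result. Section III states the two main theorems. Section IV derives the optimal trade-off and compares it with bi-Lipschitz embeddings. Section V passes from conditional to population risks. The proofs are in Section VI and the Appendix.

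### C. Comparison with related work

*a) Exact calibration.* The equality $\mathsf D(k,1)=k-1$ follows from [2]. Special metrics, such as tree distances, have tailored surrogates [9]. The lower bounds of [2], [3] find a low-codimension flat of distributions that share a surrogate minimizer. Lemma 5 is a quantitative version of that argument which does not need a minimizer to exist.

*b) Approximate calibration.* Osokin et al. [5] and Struminsky et al. [6] study consistency up to an additive error for quadratic surrogates. Nueve et al. [4] and Zhang and Scott [7] give low-dimensional surrogates for the $0$-$1$ loss that are consistent under low noise. For the Jaccard loss, Zhang [8] proves an exponential lower bound for exact calibration and gives surrogates with small additive error. These results do not determine what arbitrary convex surrogates can achieve on general metrics.

*c) Sources of the techniques.* The pivots and bunches in Lemma 2 come from the distance oracles of Thorup and Zwick [12] and their source-restricted version [13]. Lemma 1 is a variant of the stable lotteries of [14], and our recursion on exceptional points resembles the iterated rounding of [15]. The surrogate uses the quantile loss [16] and the folklore fact that heavy atoms appear among quantiles. Its two-step form is related to conditional elicitation [17]. Counting sign patterns of low-rank matrices goes back to [18], and was used for embeddings in [11] and for learning in [19]. The topological argument for Proposition 2 adapts the one in [10].

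## II. Preliminary

### A. Background and notation

*a) On metric spaces.* Throughout, $(\mathscr Y,d)$ has $k\ge2$ points. We write $B(x,\rho)$ for the closed ball, $\operatorname{diam}(\mathscr Y)$ for the diameter, and $\mathcal P(\mathscr Y)$ for the set of probability measures.

*b) On convex surrogates.* A *convex surrogate of dimension $m$* consists of a nonempty convex set $\mathcal U\subset\mathbb R^m$, a loss $L:\mathcal U\times\mathscr Y\to[0,\infty)$ that is convex in its first argument, and an arbitrary *link* $\psi:\mathcal U\to\mathscr Y$. Put
$$L_p(\mathbf u)=\sum_yp(y)L(\mathbf u,y),\qquad \operatorname{Reg}_p(\mathbf u)=L_p(\mathbf u)-\inf_{\mathcal U}L_p.$$
The surrogate is *$\alpha$-calibrated* if, for every $p\in\mathcal P(\mathscr Y)$ and every sequence $(\mathbf u_l)$ in $\mathcal U$,
$$\operatorname{Reg}_p(\mathbf u_l)\to0\quad\Longrightarrow\quad\limsup_l\,c_p(\psi(\mathbf u_l))\le\alpha c_p^\star.\tag{1}$$
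For $\alpha=1$ this is the usual notion of calibration. A *randomized link* takes values in $\mathcal P(\mathscr Y)$, and $c_p$ in (1) is then averaged over the report.

The quantity $\mathsf D(k,\alpha)$ refers to deterministic links. The best factor in dimension $m$ is
$$\mathsf A(k,m)=\inf\{\alpha\ge1:\mathsf D(k,\alpha)\le m\}.$$

*c) On tail bounds.* If $Z$ is a sum of independent Bernoulli variables, then Markov's inequality for $e^Z$ gives
$$\mathbb P(Z\ge a)\le\exp\big((e-1)\mathbb EZ-a\big).\tag{2}$$

### B. Simplex representation of finite metric spaces

The following proposition replaces the Euclidean embeddings of [1]. The parameter $t$ plays the role of the distortion, and $\Gamma$ will control the dimension.

**Proposition 1 (Simplex representation).** *Let $t\ge2$ be an integer and let $\Gamma=1000\,t^5k^{1/t}$. There is a map $y\mapsto\omega_y$ from $\mathscr Y$ to $\mathcal P(\mathscr Y)$ with the following property. For all $x,y\in\mathscr Y$, some $w\in\mathscr Y$ satisfies*
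$$d(x,w)\le(t-1)\,d(x,y)\qquad\text{and}\qquad\omega_x(w)\,\omega_y(w)\ge1/\Gamma.$$

The proof is in Section VI-A.

## III. Set-up and main results

### A. A result on low-dimensional surrogates

We first describe the surrogate. List the labels in any order, so that $\mathscr Y=\{1,\dots,k\}\subset\mathbb R$, and put $\ell=d/\operatorname{diam}(\mathscr Y)$.

For each $y$, define an interpolant $g_y:\mathbb R\to[0,1]$ as follows. It equals $\ell(z,y)$ on $[z-\frac14,z+\frac14]$ for each label $z$, and it is constant on $(-\infty,1]$ and on $[k,\infty)$. For $z<k$ and $s\in[z+\frac14,z+\frac34]$, set
$$g_y(s)=\ell(z,y)+\big(\ell(z+1,y)-\ell(z,y)\big)(3a^2-2a^3),\qquad a=2(s-z)-\tfrac12.$$
Then $|g_y'|\le3$, and $g_y'$ is $24$-Lipschitz. We also use the quantile loss and the Huber loss,
$$\Lambda_\theta(a)=\max\{\theta a,(\theta-1)a\},\qquad h(a)=\max_{|\xi|\le2}\big(\xi a-\xi^2/4\big).$$
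The function $h$ is $2$-Lipschitz, increases with $|a|$, and equals $a^2$ on $[-1,1]$.

Let $\omega$ be as in Proposition 1 and let $n\ge3$. For $\mathbf u=(s_i,v_i)_{i=1}^{n-1}\in\mathbb R^{2(n-1)}$, define
$$L(\mathbf u,y)=\sum_{i=1}^{n-1}\Big[53kn\sum_{z=1}^k\omega_y(z)\Lambda_{i/n}(z-s_i)+24s_i^2+h\big(v_i-g_y(s_i)\big)\Big].\tag{3}$$
In block $i$, the coordinate $s_i$ proposes a label and $v_i$ estimates its risk.

Call block $i$ *readable* if $|s_i-z_i|\le\frac14$ for some label $z_i$. Let $[v]$ denote $v$ clipped to $[0,1]$. The link $\psi$ returns $z_i$ for the readable block with the smallest $[v_i]$, taking the first such block in case of ties. It returns label $1$ if no block is readable.

**Theorem 1 (Upper bound).** *Let $t\ge2$ be an integer, let $\varepsilon\in(0,1]$, and set $n=\lceil3t\Gamma/\varepsilon\rceil$. Then (3) is a convex surrogate of dimension*
$$m\le6000\,t^6\,k^{1/t}/\varepsilon.$$
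*For every $p\in\mathcal P(\mathscr Y)$ and $\mathbf u\in\mathbb R^m$,*
$$c_p(\psi(\mathbf u))\le(t+\varepsilon)\,c_p^\star+2\operatorname{diam}(\mathscr Y)\sqrt{\operatorname{Reg}_p(\mathbf u)}.\tag{4}$$
*In particular, the surrogate is $(t+\varepsilon)$-calibrated.*

The proof is in Section VI-B.

**Remark 1.** The constant in (4) should be read together with the scale of $L$. On the box $([0,k]\times[0,1])^{n-1}$, which contains the minimizers, $L$ is $O(km)$-Lipschitz in each coordinate. This does not depend on the ratio between the largest and smallest distances. Theorem 1 concerns dimension, and we make no claim of optimal sample complexity or of an efficient construction of $\omega$.

### B. A result on the limits of convex surrogates

**Theorem 2 (Lower bound).** *Let $t\ge1$ and $k\ge2$ be integers, and let $\varepsilon\in(0,1]$. There is a $k$-point metric space on which every $(t+1-\varepsilon)$-calibrated convex surrogate, with a deterministic or randomized link, has dimension*
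$$m\ge\frac{\varepsilon^3}{10^5\,(t+1)^4}\,k^{1/t}-2.$$

The space is the path metric of a random graph, truncated at $t+1$. The proof is in Section VI-C.

## IV. Ramifications on statistical learning

### A. The optimal trade-off

**Corollary 1.**

1. *For every non-integer $\alpha>1$, $\mathsf D(k,\alpha)=\Theta_\alpha(k^{1/\lfloor\alpha\rfloor})$.*
2. *If $0<\theta<1$ and $1/\theta\notin\mathbb N$, then $\mathsf A(k,\lceil k^\theta\rceil)\to\lceil1/\theta\rceil$ as $k\to\infty$.*
3. *If $\log m/\log\log k\to\infty$ and $\log k/\log m\to\infty$, then $\mathsf A(k,m)=(1+o(1))\log k/\log m$.*

*Proof.* For part 1, put $t=\lfloor\alpha\rfloor$. Theorem 2 with $\varepsilon=t+1-\alpha$ gives the lower bound. Theorem 1 with $\varepsilon=\alpha-t$ gives the upper bound when $t\ge2$, and $\mathsf D(k,1)=k-1$ gives it when $t=1$.

For part 2, put $t=\lceil1/\theta\rceil$, so that $1/t<\theta<1/(t-1)$. Apply part 1 at $\alpha=t\pm\varepsilon$ for arbitrarily small $\varepsilon$.

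For part 3, put $\tau=\log k/\log m$ and fix $\zeta\in(0,1)$. With $\varepsilon=1$, use Theorem 1 at $t=\lceil(1+\zeta)\tau\rceil$ and Theorem 2 at $t=\lfloor(1-\zeta)\tau\rfloor$. In both cases $t=m^{o(1)}$. The upper bound is then at most $m^{1/(1+\zeta)+o(1)}<m$, and the lower bound is at least $m^{1/(1-\zeta)-o(1)}>m$. ∎

### B. Comparison with bi-Lipschitz embeddings

Suppose $\varphi$ maps $\mathscr Y$ into an $m$-dimensional normed space with $d(x,y)\le\|\varphi(x)-\varphi(y)\|\le D\,d(x,y)$. Take $L(\mathbf u,y)=\|\mathbf u-\varphi(y)\|$ and decode to a nearest embedded label. The triangle inequality gives $d(\psi(\mathbf u),y)\le2L(\mathbf u,y)$, while $\inf L_p\le Dc_p^\star$. Hence
$$c_p(\psi(\mathbf u))\le2D\,c_p^\star+2\operatorname{Reg}_p(\mathbf u).\tag{5}$$

Matoušek [11] embeds every $k$-point metric space in $\ell_\infty^m$ with $D=2t-1$ and $m=O(tk^{1/t}\log k)$. Thus (5) gives the factor $4t-2$ in about the dimension where Theorem 1 gives $t+\varepsilon$.

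**Table I. Worst-case dimension for a given factor**

| Factor | Upper bound from [2], or from [11] and (5) | Corollary 1 |
|---|---|---|
| $1<\alpha<2$ | $k-1$ | $\Theta(k)$ |
| $2<\alpha<3$ | $k-1$ | $\Theta(k^{1/2})$ |
| $3<\alpha<4$ | $k-1$ | $\Theta(k^{1/3})$ |
| $6<\alpha<7$ | $O(k^{1/2}\log k)$ | $\Theta(k^{1/6})$ |
| $10<\alpha<11$ | $O(k^{1/3}\log k)$ | $\Theta(k^{1/10})$ |

In fixed dimension, embeddings do much better by comparison. Every $k$-point metric space embeds in Euclidean $\mathbb R^m$ with distortion $O(k)$ for $m\le2$, and with distortion $O(k^{2/m}\log^{3/2}k)$ for fixed $m\ge3$ [10]. These are the embeddings used in [1]. By (5), the same bounds hold for $\mathsf A(k,m)$.

**Proposition 2 (Fixed dimension).** *For each $m\ge1$ there is $c_m>0$ such that $\mathsf A(k,m)\ge c_m\,k^{1/\lceil m/2\rceil}$.*

Consequently $\mathsf A(k,m)=\Theta(k)$ for $m\le2$, and $\mathsf A(k,m)=k^{2/m+o(1)}$ for every fixed even $m$. The proof is in the Appendix.

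## V. Application to predictors with a narrow output layer

### A. Setting

Let $(X,Y)$ take values in $\mathscr X\times\mathscr Y$, where $\mathscr X$ is a measurable space. For a measurable $f:\mathscr X\to\mathcal U$, such as a network with $m$ output units, put
$$\mathcal R(f)=\mathbb E\,d\big(\psi(f(X)),Y\big),\qquad\mathcal R_L(f)=\mathbb E\,L(f(X),Y).$$
Let $\mathcal R^\star$ be the Bayes risk for the loss $d$, and let $\mathcal R_L^\star$ be the infimum of $\mathcal R_L$ over measurable maps.

### B. Result

**Corollary 2 (Population risk).** *For the surrogate of Theorem 1, every law of $(X,Y)$ and every measurable $f$ satisfy*
$$\mathcal R(f)\le(t+\varepsilon)\mathcal R^\star+2\operatorname{diam}(\mathscr Y)\sqrt{\mathcal R_L(f)-\mathcal R_L^\star}.$$
*Conversely, consider the space of Theorem 2 and a convex surrogate whose dimension is below the bound stated there. Then there are a law of $(X,Y)$ and maps $f_l$ with $\mathcal R_L(f_l)\to\mathcal R_L^\star$ and $\limsup_l\mathcal R(f_l)>(t+1-\varepsilon)\mathcal R^\star$.*

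*Proof.* Let $p_X$ be the conditional law of $Y$. The loss (3) is continuous, so near-minimizers of $L_{p_X}$ can be chosen measurably from $\mathbb Q^m$. Hence $\mathcal R_L(f)-\mathcal R_L^\star=\mathbb E\operatorname{Reg}_{p_X}(f(X))$. Integrate (4) and apply Jensen's inequality.

For the converse, take $p$ and $(\mathbf u_l)$ that violate (1). Let $Y\sim p$ be independent of $X$, and let $f_l\equiv\mathbf u_l$. ∎

**Remark 2.** The converse uses only constant predictors. More data or a richer hypothesis class therefore cannot restore the guarantee.

## VI. Proofs

### A. Proof of Proposition 1

We build the representation in stages. Each stage handles the pairs that meet a set $S$, except for those that meet a smaller exceptional set. The first lemma supplies a measure from which to sample landmarks.

**Lemma 1 (A balanced measure).** *Let $S\subset\mathscr Y$ be nonempty and let $K\ge1$. There is $\sigma\in\mathcal P(\mathscr Y)$ such that, for every $v\in\mathscr Y$,*
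$$\big|\{u\in S:\sigma(B(u,d(u,v)))<1/K\}\big|\le2|S|/K.$$

*Proof.* Define the continuous map $F:\mathcal P(\mathscr Y)\to\mathbb R^{\mathscr Y}$ by
$$F_v(\sigma)=\sum_{u\in S}\Big(1-\frac K2\,\sigma\big(B(u,d(u,v))\big)\Big)_+.$$
Let $\Pi$ be the Euclidean projection onto the simplex. By Brouwer's theorem, $\sigma\mapsto\Pi(\sigma+F(\sigma))$ has a fixed point $\sigma$. It satisfies $\langle F(\sigma),\sigma'-\sigma\rangle\le0$ for all $\sigma'\in\mathcal P(\mathscr Y)$. Thus $F_v(\sigma)\le\langle F(\sigma),\sigma\rangle$ for every $v$.

Fix $u\in S$. List the points $v_1,v_2,\dots$ by increasing distance from $u$, and put $a_l=\sigma(\{v_1,\dots,v_l\})$ and $a_0=0$. Since $\sigma(B(u,d(u,v_l)))\ge a_l$, the contribution of $u$ to $\langle F(\sigma),\sigma\rangle$ is at most
$$\sum_l(a_l-a_{l-1})\big(1-Ka_l/2\big)_+\le\int_0^\infty(1-Ka/2)_+\,da=\frac1K.$$
Hence $F_v(\sigma)\le|S|/K$. Each $u$ counted in the statement contributes more than $\frac12$ to $F_v(\sigma)$. ∎

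**Lemma 2 (One stage).** *Let $b,\lambda\ge1$, and let $S\subset\mathscr Y$ satisfy $1\le|S|\le b^t$. There is a set $S'\subset\mathscr Y$ with $|S'|\le2tke^{-\lambda}$ for which the following holds. For $0\le j\le t-1$, each $v\notin S'$ can be given a pivot $\pi_j(v)\in\mathscr Y$ and a bunch $N_j(v)\subset\mathscr Y$, with $|N_j(v)|\le5\lambda b$, so that whenever $x,y\notin S'$ and $\{x,y\}\cap S\ne\emptyset$,*
$$\pi_j(u)\in N_j(v)\qquad\text{and}\qquad d(x,\pi_j(u))\le(t-1)\,d(x,y)\tag{6}$$
*for some $j$ and some $(u,v)\in\{(x,y),(y,x)\}$.*

*Proof.* For $1\le j\le t-1$ put $K_j=b^{t-j}$. Take $\sigma$ from Lemma 1 with $K=K_1$. Let $\mu$ be the sum of $\sigma$ and the uniform law on $S$, so that $\mu$ has mass $2$. Define
$$\rho_j(v)=\min\{\rho\ge0:\mu(B(v,\rho))\ge1/K_j\}.$$
The open ball of radius $\rho_j(v)$ about $v$ has $\mu$-mass less than $1/K_j$.

Form a set $A_j$ by including each $z\in\mathscr Y$ independently with probability $\min\{1,\lambda K_j\mu(z)\}$. Define
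$$\begin{aligned}
N_0(v)&=\{u\in S:d(u,v)<\max(\rho_1(u),\rho_1(v))\},\\
N_j(v)&=\{z\in A_j:d(z,v)<\rho_{j+1}(v)\}\qquad(1\le j\le t-2),\\
N_{t-1}(v)&=A_{t-1}.
\end{aligned}$$

*Sizes.* If $d(u,v)<\rho_1(u)$, then $\sigma(B(u,d(u,v)))<1/K_1$. By Lemma 1, at most $2|S|/K_1\le2b$ points $u\in S$ have this property. Moreover, fewer than $|S|/K_1\le b$ points of $S$ satisfy $d(u,v)<\rho_1(v)$. Thus $|N_0(v)|\le3b$.

For $1\le j\le t-2$ we have $\mathbb E|N_j(v)|\le\lambda K_j/K_{j+1}=\lambda b$. Also $\mathbb E|A_{t-1}|\le2\lambda b$. By (2), for every $j\ge1$,
$$\mathbb P\big(|N_j(v)|>5\lambda b\big)\le e^{(2e-7)\lambda b}\le e^{-\lambda}.$$
The probability that $A_j$ misses $B(v,\rho_j(v))$ is also at most $e^{-\lambda}$.

Let $S'$ consist of the points $v$ for which one of these $2(t-1)$ events occurs. Fix an outcome with $|S'|\le2tke^{-\lambda}$. For $v\notin S'$, put $\pi_0(v)=v$, and choose $\pi_j(v)\in A_j\cap B(v,\rho_j(v))$ for $j\ge1$.

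*Proof of (6).* Write $\delta=d(x,y)$ and $R_j=\max(\rho_j(x),\rho_j(y))$.

Suppose first that $R_1>\delta$. Order the pair so that $u\in S$. Then $\pi_0(u)=u\in N_0(v)$ and $d(x,u)\le\delta\le(t-1)\delta$.

Otherwise, let $j\le t-1$ be the largest index with $R_j\le j\delta$. If $j=t-1$, take $(u,v)=(x,y)$. Then $\pi_{t-1}(x)$ lies in $A_{t-1}=N_{t-1}(y)$ and is within $(t-1)\delta$ of $x$.

If $j\le t-2$, order the pair so that $\rho_{j+1}(v)>(j+1)\delta$. The point $\pi_j(u)\in A_j$ is within $j\delta$ of $u$. It is therefore within $(j+1)\delta\le(t-1)\delta$ of both $x$ and $y$, and it belongs to $N_j(v)$. ∎

*Proof of Proposition 1.* Start with $S_0=\mathscr Y$. Given a nonempty $S_i$ with $|S_i|\le ke^{-i}$, apply Lemma 2 with
$$b_i=(ke^{-i})^{1/t}\ge1,\qquad\lambda_i=i+1+\ln(2t).$$
Call the exceptional set $S_{i+1}$, and call the pivots and bunches $\pi_{i,j}$ and $N_{i,j}$. Then $|S_{i+1}|\le ke^{-i-1}$, so the process ends with an empty set.

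With $n_i=5\lambda_ib_i$, define the measure
$$\tilde\omega_v=\sum_{i:\,v\notin S_{i+1}}\ \sum_{j=0}^{t-1}\Big(\sqrt{n_i}\;\delta_{\pi_{i,j}(v)}+\frac1{\sqrt{n_i}}\sum_{z\in N_{i,j}(v)}\delta_z\Big).$$
Its mass is positive, because of the last stage, and is at most $Z=2t\sum_i\sqrt{n_i}$. Since $\lambda_i\le i+2t\le2te^{i/(2t)}$,
$$Z\le2t\sqrt{10t}\;k^{1/(2t)}\sum_{i\ge0}e^{-i/(4t)}\le10t^2\sqrt{10t}\;k^{1/(2t)}=\sqrt\Gamma.$$
Let $\omega_v$ be $\tilde\omega_v$ divided by its mass.

Given $x,y$, let $i$ be the largest index for which $S_i$ meets $\{x,y\}$. Then $x,y\notin S_{i+1}$, so (6) holds at stage $i$. For $w=\pi_{i,j}(u)$ we have $\tilde\omega_u(w)\ge\sqrt{n_i}$ and $\tilde\omega_v(w)\ge1/\sqrt{n_i}$. Hence $\omega_x(w)\omega_y(w)\ge Z^{-2}\ge1/\Gamma$. ∎

### B. Proof of Theorem 1

Let $\bar\omega_p=\sum_yp(y)\,\omega_y$ be the image of $p$ under the representation, and put $\gamma=\varepsilon/(t\Gamma)$. Thus $n=\lceil3/\gamma\rceil$.

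**Lemma 3 (A heavy atom is nearly optimal).** *For every $p$, some $w\in\mathscr Y$ satisfies $\bar\omega_p(w)\ge\gamma$ and $c_p(w)\le(t+\varepsilon)c_p^\star$.*

*Proof.* Let $x$ minimize $c_p$, and put $R=(t-1+\varepsilon)c_p^\star$ and $G=B(x,R/(t-1))$. Markov's inequality gives $p(G)\ge\varepsilon/(t-1+\varepsilon)\ge\varepsilon/t$. If $c_p^\star=0$, then $p(G)=1$ and the bound still holds.

Applying Proposition 1 to each $y\in G$ and averaging, we obtain
$$\sum_{w\in B(x,R)}\omega_x(w)\,\bar\omega_p(w)\ge p(G)/\Gamma\ge\gamma.$$
As $\omega_x$ is a probability measure, some $w\in B(x,R)$ has $\bar\omega_p(w)\ge\gamma$. The triangle inequality gives $c_p(w)\le c_p^\star+R$. ∎

**Lemma 4 (Competing with every heavy atom).** *The loss (3) is convex. If $\bar\omega_p(w)\ge\gamma$, then for all $\mathbf u$,*
$$c_p(\psi(\mathbf u))\le c_p(w)+2\operatorname{diam}(\mathscr Y)\sqrt{\operatorname{Reg}_p(\mathbf u)}.$$

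*Proof.* We may assume $\operatorname{diam}(\mathscr Y)=1$.

*Convexity.* For $|\xi|\le2$, the function $24s^2-\xi g_y(s)$ has a nondecreasing derivative, because $g_y'$ is $24$-Lipschitz. Hence
$$24s^2+h(v-g_y(s))=\max_{|\xi|\le2}\big(24s^2-\xi g_y(s)+\xi v-\xi^2/4\big)$$
is jointly convex in $(s,v)$. The quantile terms are convex as well.

The blocks of (3) use disjoint variables. Therefore $E=\operatorname{Reg}_p(\mathbf u)$ is the sum of their regrets $E_i\ge0$. The claim is trivial if $E>1$, so assume $E\le1$.

*Readable blocks estimate their own risk.* Put $\bar g=\sum_yp(y)g_y$. Since $g_y$ takes values in $[0,1]$,
$$h(v_i-g_y(s_i))\ge([v_i]-g_y(s_i))^2,\qquad h(\bar g(s_i)-g_y(s_i))=(\bar g(s_i)-g_y(s_i))^2.$$
Comparing $(s_i,v_i)$ with $(s_i,\bar g(s_i))$ gives $E_i\ge([v_i]-\bar g(s_i))^2$. If block $i$ is readable, then $\bar g(s_i)=c_p(z_i)$, and so
$$\big|[v_i]-c_p(z_i)\big|\le\sqrt E.\tag{7}$$

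*Some block proposes $w$.* Let $\Phi$ be the distribution function of $\bar\omega_p$ on the line. Its jump at $w$ is at least $3/n$. Thus some $i\in\{1,\dots,n-1\}$ satisfies
$$\Phi(w-1)+\frac1n\le\frac in\le\Phi(w)-\frac1n.$$
The convex function $Q(s)=\sum_z\bar\omega_p(z)\Lambda_{i/n}(z-s)$ has left derivative $\Phi(w-1)-i/n$ and right derivative $\Phi(w)-i/n$ at $w$. Hence $Q(s)-Q(w)\ge|s-w|/n$ for all $s$.

We also have $24(s^2-w^2)\ge-48k|s-w|$, and $s\mapsto h(v-g_y(s))$ is $6$-Lipschitz. Comparing $(s_i,v_i)$ with $(w,v_i)$ therefore gives
$$1\ge E_i\ge(53k-48k-6)\,|s_i-w|\ge4|s_i-w|.$$
So block $i$ is readable, with $z_i=w$.

Let $j$ be the block selected by the link. Two applications of (7) give
$$c_p(z_j)\le[v_j]+\sqrt E\le[v_i]+\sqrt E\le c_p(w)+2\sqrt E.\qquad∎$$

*Proof of Theorem 1.* Lemmas 3 and 4 give convexity and (4). The dimension is $2(n-1)\le6/\gamma=6000\,t^6k^{1/t}/\varepsilon$. ∎

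### C. Proof of Theorem 2

We show that a low-dimensional calibrated surrogate produces a low-rank matrix that is positive on all edges of a graph and negative on many other pairs. For a suitable random graph, no such matrix exists.

**Lemma 5 (Distributions that share minimizing sequences).** *Let $L$ be a convex surrogate of dimension $m$, and let $p$ be uniform on $\mathscr Y$. There are vectors $\xi_y\in\mathbb R^m$ with $\sum_y\xi_y=0$ such that $\operatorname{Reg}_q\le k\operatorname{Reg}_p$ for every $q\in\mathcal P(\mathscr Y)$ with $\sum_yq(y)\xi_y=0$.*

*Proof.* Extend $f_y=L(\cdot,y)$ by $+\infty$ outside $\mathcal U$. These are proper convex functions whose domains have a common relative interior point. For such functions, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained [22, Theorem 16.4]. Evaluating at $0$ gives vectors $\xi_y$ with
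$$\sum_y\xi_y=0,\qquad\sum_yf_y^*(\xi_y)=-\inf_{\mathcal U}\sum_yf_y.$$
The right side is finite, so each $f_y^*(\xi_y)$ is finite.

Put $e_y(\mathbf u)=f_y(\mathbf u)+f_y^*(\xi_y)-\langle\xi_y,\mathbf u\rangle\ge0$. Then $\sum_ye_y=k\operatorname{Reg}_p$. If $\sum_yq(y)\xi_y=0$, then $L_q$ differs by a constant from the nonnegative function $\sum_yq(y)e_y$. Hence $\operatorname{Reg}_q\le\sum_yq(y)e_y\le k\operatorname{Reg}_p$. ∎

**Lemma 6 (Random pairs and low-rank matrices).** *Let $s\ge1$ be an integer and let $0<\beta\le\frac18$. Draw $N\ge128ks/\beta^2$ independent uniform pairs from $\{1,\dots,k\}^2$. With probability at least $\frac12$, the following holds. Every $k\times k$ matrix of rank at most $s$, with no zero entry and more than $\beta k^2$ negative entries, is negative at some drawn pair.*

*Proof.* We use two classical results.

- Warren's theorem [20]: $a$ real polynomials of degree at most $2$ in $l\le a$ variables realize at most $(8ea/l)^l$ sign patterns in $\{-,+\}^a$.
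- The net theorem [21]: for a family of sets with VC dimension at most $\nu$, an i.i.d. sample of size at least $\max\{\frac8\beta,\frac{8\nu}\beta\log_2\frac{13}\beta\}$ meets every member of measure greater than $\beta$, with probability at least $\frac12$.

The entries of a matrix of rank at most $s$ are quadratic polynomials in $l=2ks$ variables. On any $8l$ positions they realize at most $(64e)^l<2^{8l}$ sign patterns. So the sets of negative entries form a family of VC dimension less than $16ks$. Since $\log_2(13/\beta)\le1/\beta$ for $\beta\le\frac18$, the net theorem applies. ∎

*Proof of Theorem 2.* Put
$$T=t+1,\quad a=k^{1/t},\quad\eta=\frac\varepsilon{2T},\quad\beta=\frac\eta T,\quad\Delta=\frac{\varepsilon a}8,\quad m_0=\frac{\varepsilon^3a}{10^5T^4}.$$
We may assume $m_0>2$. Then $\varepsilon a^{1/3}>58T$, and so
$$\Delta>7Ta^{2/3}\ge2+t\log_2a=\log_2(4k).$$

*Step 1: the metric space.* Draw $N=\lfloor k\Delta/12\rfloor$ independent uniform pairs from $\mathscr Y^2$, where $\mathscr Y=\{1,\dots,k\}$. We have $\beta\le\frac18$ and
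$$N\ge\frac{k\Delta}{24}=\frac{k\varepsilon a}{192}\ge\frac{512\,k\varepsilon a}{10^5}=\frac{128km_0}{\beta^2}.$$
Thus Lemma 6 applies with $s=\lfloor m_0\rfloor$.

The number of occurrences of a given vertex is binomial with mean at most $\Delta/6$. By (2), it reaches $\Delta$ with probability at most $2^{-\Delta}\le1/(4k)$. We can therefore fix a draw that satisfies the conclusion of Lemma 6 and in which every vertex occurs fewer than $\Delta$ times.

Regard the pairs as undirected edges, and let $d$ be the minimum of the path distance and $T$. A ball of radius $t$ contains at most
$$1+\Delta+\dots+\Delta^t\le2\Delta^t\le2\varepsilon k/8^t\le\eta k$$
points, since $8^t\ge4T$. For the uniform law $p$, it follows that
$$c_p(r)\ge T(1-\eta)>(T-\varepsilon)(1+\eta)\qquad\text{for all }r\in\mathscr Y.\tag{8}$$

*Step 2: a flat on which the Bayes risk is large.* Suppose that a $(T-\varepsilon)$-calibrated surrogate has dimension $m<m_0-2$. Then $m+2\le s$.

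Choose $(\mathbf u_l)$ with $\operatorname{Reg}_p(\mathbf u_l)\to0$. Regard the link as $\mathcal P(\mathscr Y)$-valued, and pass to a subsequence along which $\psi(\mathbf u_l)$ converges to some $\nu$. Put $\bar d(y)=\sum_r\nu(r)d(r,y)$.

Let $V$ be the span of $\bar d-\mathbb E_p\bar d$ and the $m$ coordinates of the map $y\mapsto\xi_y$ from Lemma 5. Then $\dim V\le m+1$, and every function in $V$ has mean zero under $p$. Set
$$\mathcal Q=\{q\in\mathcal P(\mathscr Y):\mathbb E_q\phi=0\text{ for all }\phi\in V\},$$
which contains $p$. For $q\in\mathcal Q$, Lemma 5 gives $\operatorname{Reg}_q(\mathbf u_l)\to0$. Calibration and (8) now yield
$$(T-\varepsilon)\,c_q^\star\ge\mathbb E_q\bar d=\mathbb E_p\bar d>(T-\varepsilon)(1+\eta).$$
Thus $c_q(x)>1+\eta$ for all $q\in\mathcal Q$ and all $x\in\mathscr Y$.

*Step 3: the matrix.* For each $x$, linear programming duality gives
$$\min_{q\in\mathcal Q}c_q(x)=\max_{\phi\in V}\ \min_y\big(d(x,y)+\phi(y)\big).$$
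Hence some $\phi_x\in V$ satisfies $\phi_x(y)>1+\eta-d(x,y)$ for all $y$. In particular, $\phi_x(y)>\eta$ at every drawn pair $(x,y)$, and $\phi_x+t\ge0$ everywhere.

The function $\phi_x+t$ has mean $t$ under $p$. By Markov's inequality, the fraction of points $y$ with $\phi_x(y)\le\eta$ is at least $\eta/(t+\eta)>\beta$.

Choose $\eta'>\eta$ smaller than every value $\phi_x(y)$ that exceeds $\eta$, and put $M_{xy}=\phi_x(y)-\eta'$. The rows of $M$ lie in the span of $V$ and the constants, so its rank is at most $m+2\le s$. It has no zero entry, has more than $\beta k^2$ negative entries, and is positive at every drawn pair. This contradicts the choice of the draw. ∎

## Appendix: Proof of Proposition 2

Put $n=\lceil m/2\rceil$. Let $\mathcal K$ be the set of probability vectors in $\mathbb R^{2n+3}$ with at most $n+1$ nonzero coordinates. The van Kampen–Flores theorem [23, Theorem 5.1.1] states that every continuous map $\mathcal K\to\mathbb R^{2n}$ identifies two points with disjoint supports.

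For an integer $H\ge1$, let $\mathscr Y=\mathcal K\cap H^{-1}\mathbb Z^{2n+3}$ with the $\ell_1$ metric. It has at most $2^{2n+3}(H+1)^n$ points, and every $a\in\mathcal K$ is within $\kappa=(n+1)/H$ of it.

Define $p_a\in\mathcal P(\mathscr Y)$ by $p_a(y)\propto(2\kappa-\|a-y\|_1)_+$. This depends continuously on $a$, and $c^\star_{p_a}\le3\kappa$. For $\alpha\ge1$, therefore,
$$c_{p_a}(r)\le\alpha c_{p_a}^\star\quad\Longrightarrow\quad\|r-a\|_1\le3\alpha\kappa+2\kappa\le5\alpha\kappa.\tag{9}$$

Let $(L,\psi)$ be $\alpha$-calibrated of dimension $m$. If $p_l\to p$, then $p\le(1+o(1))p_l$ coordinatewise. Since $L\ge0$, it follows that $L_p\le(1+o(1))L_{p_l}$ on all of $\mathcal U$. So $p\mapsto\inf L_p$ is lower semicontinuous. It is also upper semicontinuous, being an infimum of linear functions. The same inequality then shows that $\operatorname{Reg}_{p_l}(\mathbf u_l)\to0$ implies $\operatorname{Reg}_p(\mathbf u_l)\to0$.

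We claim that there is $\delta>0$ such that, for all $a\in\mathcal K$ and $\mathbf u\in\mathcal U$,
$$\operatorname{Reg}_{p_a}(\mathbf u)<\delta\quad\Longrightarrow\quad\|\psi(\mathbf u)-a\|_1\le6\alpha\kappa.\tag{10}$$
Otherwise, compactness gives $a_l\to a$ and $\mathbf u_l$ with $\operatorname{Reg}_{p_{a_l}}(\mathbf u_l)\to0$, where $\psi(\mathbf u_l)$ is a fixed label $r$ with $\|r-a\|_1\ge6\alpha\kappa$. Then $\operatorname{Reg}_{p_a}(\mathbf u_l)\to0$, which contradicts (1) and (9).

The open sets $\{a:\operatorname{Reg}_{p_a}(\mathbf u)<\delta\}$, for $\mathbf u\in\mathcal U$, cover $\mathcal K$. Take a finite subcover, indexed by points $\mathbf u_i$, and a subordinate partition of unity $(\chi_i)$. The map $f(a)=\sum_i\chi_i(a)\mathbf u_i$ is continuous, and convexity gives $\operatorname{Reg}_{p_a}(f(a))<\delta$.

Since $m\le2n$, there are $a,a'$ with disjoint supports and $f(a)=f(a')$. By (10),
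$$2=\|a-a'\|_1\le12\alpha\kappa,$$
so $\alpha\ge H/(6(n+1))$. For large $k$, take the largest $H$ with $2^{2n+3}(H+1)^n\le k$. The remaining values of $k$ are covered by decreasing $c_m$. ∎
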